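\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}
\setlist{topsep=2pt,itemsep=1pt,parsep=0pt}
\setlist[enumerate]{label=\textup{(\arabic*)}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem*{rk}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bq}{\bar{\mathbf{q}}}
\newcommand{\bN}{\bar N}
\newcommand{\bM}{\bar M}
\newcommand{\reduce}{\backslash}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\ds}{\displaystyle}

\title{A Short Proof of the Recursions for\\ Matrices with Specified Margins}
\author{Claude}
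\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller and Harrison found recursions that count binary and non-negative integer
matrices with given margins, in polynomial time for bounded column sums. We
obtain both recursions by applying the binomial theorem to Pascal's rule. The
proof takes half a page and needs no lemmas. We also prove their time bounds,
and show that the same idea lowers the exponent of the number of columns from
$2b-1$ to $b+2$ when the largest column sum is a fixed $b\ge4$.

\medskip
{\footnotesize Keywords: contingency tables, binary matrices, exact counting,
exact sampling, symmetric polynomials}
\end{abstract}

\section{Introduction}

Let $\N=\{0,1,2,\dotsc\}$, $\p\in\N^m$ and $\q\in\N^n$. Write $M(\p,\q)$ for
the number of $\N$-valued matrices with row sums $\p$ and column sums $\q$, and
$N(\p,\q)$ for the number of these that are binary. The main theorem of Miller
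and Harrison \cite{mh11,mh13} is a pair of recursions for these numbers. Each
removes the first row and remembers only how many columns have each remaining
sum.

The work in their proofs lies in counting the first rows that leave the same
column sums, up to order. This is easy for binary matrices, but takes a longer
argument for $\N$-valued ones. We give a proof in which it never has to be
done. Let $F_k$ be the generating polynomial of the columns with sum $k$, with
$x_1$ marking the top entry, and let $f_k$ be the part in which that entry is
zero. Then
\[
F_k=f_k+x_1f_{k-1}\quad\text{(binary)},\qquad\qquad
F_k=f_k+x_1F_{k-1}\quad\text{($\N$-valued)}.
\]
These are Pascal's rules for sets and for multisets. Each has just two terms on
the right, so any product of the $F_k$ can be expanded by the binomial theorem.
The two expansions are the two recursions.

For a small example, take $\N$-valued matrices with $\q=(2,1)$. Eliminating
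$F_2$ and then $F_1$ gives
\[
F_1F_2=f_2F_1+x_1F_1^2=f_1f_2+x_1(f_2+f_1^2)+2x_1^2f_1+x_1^3 .
\]
The term $2x_1^2f_1$ accounts for the first rows $(2,0)$ and $(1,1)$, each of
which leaves one column with sum $1$. They arrive already grouped, as the
middle term of $(f_1+x_1)^2$.

The remaining sections are:
\begin{itemize}
\item[\S2] Statements of the theorems
\item[\S3] Earlier work
\item[\S4] Sampling, and a faster enumeration
\item[\S5] The proof of the recursions
\item[\S6] The proofs of the time bounds.
\end{itemize}
Section \ref{sec:pf} uses only the notation of Section \ref{sec:main}.

\section{Main results: Recursions and Bounds}
\label{sec:main}

We keep the notation of \cite{mh11}. Fix an integer $b\ge\max q_j$. The
\emph{vector of counts} $\bq\in\N^b$ has entries $\bar q_k=\#\{j:q_j=k\}$ for
$1\le k\le b$. For $\rr,\s\in\N^b$, set $s_{b+1}=0$ and
\[
|\s|=\sum_{k}s_k,\quad L\s=(s_2,\dotsc,s_{b+1}),\quad
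\rr\reduce\s=\rr+L\s-\s,\quad
\binom{\rr}{\s}=\prod_{k=1}^b\binom{r_k}{s_k}.
\]
Vectors are compared entry by entry, and
$C^{\rr}(j)=\{\s\in\N^b:\s\le\rr,\ |\s|=j\}$. For row sums we write
$L\p=(p_2,\dotsc,p_m)$.

Reordering columns, or deleting those with sum zero, changes neither count. We
may therefore write $\bN(\p,\bq)=N(\p,\q)$ and $\bM(\p,\bq)=M(\p,\q)$. When
$\p$ is empty, both are $1$ if $\bq=\mathbf0$ and $0$ otherwise.

\begin{thm}[Recursions; {\cite[Theorem 2.1]{mh11}}]
\label{thm:rec}
Let $m\ge1$, $\p\in\N^m$, $\q\in\N^n$ and $\rr=\bq$. Then
\begin{enumerate}
\item $\ds\bN(\p,\rr)=\sum_{\s\in C^{\rr}(p_1)}
      \binom{\rr}{\s}\,\bN(L\p,\rr\reduce\s)$,
\item $\ds\bM(\p,\rr)=\sum_{\s\,:\,\s\in C^{\rr+L\s}(p_1)}
      \binom{\rr+L\s}{\s}\,\bM(L\p,\rr\reduce\s)$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:pf}. Miller and Harrison evaluate the
recursions by dynamic programming.

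\begin{alg}[Enumeration]\label{alg:count}\mbox{}\\
Input: Margins $\p,\q$ with equal totals.\\
Output: $N(\p,\q)$ or $M(\p,\q)$.\\
Beginning with $(\p,\bq)$, evaluate a pair $(\uu,\w)$ as follows.
\begin{enumerate}
\item If $\uu$ is empty, or the pair has been met before, return its known value.
\item Otherwise compute its value recursively from Theorem \ref{thm:rec}, and
      store it.
\end{enumerate}
\end{alg}

Whenever running times are discussed, we put
\[
a=\max p_i,\qquad b=\max q_j,\qquad c=\sum p_i=\sum q_j,\qquad
t_i=p_i+\dots+p_m,
\]
with $t_{m+1}=0$, and we exclude trivial cases by assuming $c,n\ge2$.
Arithmetic is charged by the bit, and a memory access has unit cost. As in
\cite{mh11}, Pascal's triangle is tabulated up to row $n$ beforehand, in
$\Oh(n^3)$ time. Let $T(\p,\q)$ be the time that Algorithm \ref{alg:count} then
takes.

\begin{thm}[Bounds; {\cite[Theorem 2.3]{mh11}}]
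\label{thm:time}
For both kinds of matrices,
\begin{enumerate}
\item $\ds T(\p,\q)=\Oh\Big((ab+c)(\log c)^3\sum_{i=1}^m
      \binom{p_i+b-1}{b-1}\binom{t_i+b-1}{b-1}\Big)$,
\item $T(\p,\q)=\Oh\big(m(ab+c)(a+b)^{b-1}(b+c)^{b-1}(\log c)^3\big)$,
\item $T(\p,\q)=\Oh\big(mn^{2b-1}(\log n)^3\big)$ if $b$ is bounded,
\item $T(\p,\q)=\Oh\big(mn^{b}(\log n)^3\big)$ if $a$ and $b$ are bounded.
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:time}, which also covers the Gale--Ryser test
that \cite{mh11} adds to the algorithm in the binary case.

\section{Brief review}
\label{sec:rev}

We mention only the work closest to this note. MacMahon \cite{macmahon}
identified $N(\p,\q)$ and $M(\p,\q)$ as coefficients in products of elementary
and of complete symmetric polynomials. These polynomials are our $F_k$, and the
two Pascal rules are standard consequences of their generating functions
\cite[\S I.2]{macdonald}. The coefficient in Theorem \ref{thm:rec}(2) also has
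an older life: it is what the classical formula for the number of subgroups of
a given type in a finite abelian $p$-group becomes at $p=1$ (see Butler
\cite{butler}).

On the algorithmic side, recursive counting of tables goes back to Gail and
Mantel \cite{gail}. Miller and Harrison reached polynomial time by merging
columns with equal sums. Some restriction on the margins is to be expected,
since Liu and Meng \cite{liu} show that both counts are \#P-complete even for
margins written in unary. They report an independent proof by Panova.

There are two proofs of Theorem \ref{thm:rec} in \cite{mh11}. The direct proof
sends a first row $\uu$ to $\s=\q'-(\q-\uu)'$, where the prime denotes the
conjugate partition. It relates $\s$ to the remaining column sums by inverting
the operator $I-L$ (Lemma 5.1 there). It then finds the image of the map and
the size of every fiber, by a separate construction for each kind of matrix
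(Lemma 5.2). The second proof applies Hammond's differential operators to
MacMahon's products. In the $\N$-valued case this amounts to using the full
expansion $F_k=\sum_jx_1^jf_{k-j}$. That produces one term for each row, and
the same two lemmas are needed again to collect like terms. The journal version
\cite[\S3.1]{mh13} has a brief direct argument for the binary recursion, and
describes the other one as more subtle.

Our simplification is thus in part (2). We leave the rule for $F_k$ in its
two-term form and apply it from the largest $k$ downward. The vector $\s$ is
then just a list of summation indices, and there are no terms to collect. The
map on rows, its image and fibers, the conjugates and the operators all drop
out. Our proof of part (1) is the computation of \cite[Lemma 5.6(1)]{mh11}
without the derivatives. The proofs of Theorem \ref{thm:time} and Proposition
\ref{prop:sample} are condensed from \cite[\S6]{mh11}, and are included to make
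the account complete.

\section{Applications}
\label{sec:app}

The proofs of Theorems \ref{thm:rec} and \ref{thm:time} do not use this
section.

\subsection{Exact sampling}
\label{sec:sweep}

Choosing the second term in either Pascal rule lowers an index by one. To
follow this column by column, give column $j$ a counter that starts at $q_j$.
To \emph{visit level $k$} is to choose a subset of the counters now equal to
$k$ and lower each of them by one. A \emph{sweep} visits the levels in the
order $1,\dotsc,b$ in the binary case, and $b,\dotsc,1$ in the $\N$-valued
case. It produces the row $\uu$ in which $u_j$ is the total drop of counter
$j$.

Going up, a counter can drop only once. Going down, it can keep dropping until
it reaches zero. Hence every row $\uu\le\q$ of the appropriate kind comes from
exactly one sweep, the one that lowers counter $j$ at the levels $k$ with
$q_j-u_j<k\le q_j$. If the chosen subsets have sizes $s_k$, then level $k$ has
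$r_k$ counters to choose from (going up) or $r_k+s_{k+1}$ (going down). The row
has sum $|\s|$, and the counters end with vector of counts $\rr\reduce\s$. So
the coefficients in Theorem \ref{thm:rec} count sweeps.

The downward sweep is the construction in \cite[Lemma 5.2(2)]{mh11}, which
chooses the counters that stop instead of those that move. In this language the
sampler of \cite{mh11} reads as follows.

\begin{alg}[Sampling]\label{alg:sample}\mbox{}\\
Input: Margins with a nonzero count, and the data stored during Algorithm
\ref{alg:count}.\\
Output: A random matrix with those margins, listed by its nonzero entries.
\begin{enumerate}
\item Draw $\s$ with probability proportional to its term in Theorem \ref{thm:rec}.
\item Produce a row $\uu$ by a sweep with uniformly random subsets of sizes $s_k$.
\item If rows remain, repeat with $(L\p,\q-\uu)$.
\end{enumerate}
\end{alg}

\begin{prop}[{\cite[Lemma 6.5]{mh11}}]\label{prop:sample}
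The output is uniformly distributed, and each sample takes $\Oh(mc\log c)$
expected time.
\end{prop}

\subsection{Faster enumeration}

Algorithm \ref{alg:count} sums over all of $s_1,\dotsc,s_b$ at once. Since a
sweep consists of $b$ separate steps, we can instead sum over one at a time.
Let $y_1,\dotsc,y_b$ be variables, give $y_k$ weight $k$, and put $y_0=1$.

\begin{alg}[Enumeration by substitution]\label{alg:fast}\mbox{}\\
Input: Margins $\p,\q$ with equal totals, with all zero margins deleted.\\
Output: $N(\p,\q)$ or $M(\p,\q)$, as the final value of $P$.\\
Start with $P=y_{q_1}\cdots y_{q_n}$, and do the following for $i=1,\dotsc,m$.
\begin{enumerate}
\item For each $k$ in sweep order, substitute $y_k+y_{k-1}$ for $y_k$ in $P$,
      omitting the monomials of weight less than $t_{i+1}$.
\item Delete the monomials of weight greater than $t_{i+1}$.
\end{enumerate}
\end{alg}

\begin{prop}\label{prop:fast}
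Algorithm \ref{alg:fast} is correct and takes
$\Oh\big(abc\binom{n+b}{b}(\log c)^3\big)$ time. If $b$ is bounded, this is
$\Oh(n^{b+2}(\log n)^3)$.
\end{prop}

For $b\ge4$ the exponent of $n$ is smaller than in Theorem \ref{thm:time}(3).
This compares upper bounds only; we have not run experiments.

\section{Proof of recursions}
\label{sec:pf}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
Let $F_k=\sum x_1^{v_1}\cdots x_m^{v_m}$, summed over the columns $\vv$ with
sum $k$. Here columns lie in $\{0,1\}^m$ for part (1) and in $\N^m$ for part
(2). Let $f_k$ be the sum of the terms with $v_1=0$, so that $F_0=f_0=1$. Write
$F^{\rr}=F_1^{r_1}\cdots F_b^{r_b}$, and define $f^{\w}$ likewise.

A matrix is a list of columns. Hence the number of matrices for $(\p,\rr)$ is
the coefficient of $x_1^{p_1}\cdots x_m^{p_m}$ in
$F_{q_1}\cdots F_{q_n}=F^{\rr}$. For the same reason, the number for
$(L\p,\w)$ is the coefficient of $x_2^{p_2}\cdots x_m^{p_m}$ in $f^{\w}$.

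A column with sum $k\ge1$ either has top entry $0$, or arises from a unique
column with sum $k-1$ by adding $1$ to the top entry. That second column must
have top entry $0$ in the binary case, and is arbitrary in the $\N$-valued
case.

In the binary case, then, $F_k=f_k+x_1f_{k-1}$, and the binomial theorem gives
\begin{equation}\label{eq:bin}
F^{\rr}=\prod_{k=1}^b\,\sum_{s_k=0}^{r_k}\binom{r_k}{s_k}
x_1^{s_k}f_k^{\,r_k-s_k}f_{k-1}^{\,s_k}
=\sum_{\s\le\rr}\binom{\rr}{\s}x_1^{|\s|}f^{\,\rr\reduce\s}.
\end{equation}

In the $\N$-valued case $F_k=f_k+x_1F_{k-1}$, and the binomial theorem gives
\[
F_k^{\,r_k+s_{k+1}}=\sum_{s_k=0}^{r_k+s_{k+1}}\binom{r_k+s_{k+1}}{s_k}
x_1^{s_k}f_k^{\,r_k+s_{k+1}-s_k}F_{k-1}^{\,s_k}.
\]
Substitute this into $F^{\rr}$ for $k=b,b-1,\dotsc,1$ in turn, starting with
$s_{b+1}=0$. At each step the new factor $F_{k-1}^{s_k}$ joins the factor
$F_{k-1}^{r_{k-1}}$ already present, and together they form the left side of
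the next step. The last new factor is $F_0^{s_1}=1$. Therefore
\begin{equation}\label{eq:int}
F^{\rr}=\sum_{\s\,:\,\s\le\rr+L\s}\binom{\rr+L\s}{\s}
x_1^{|\s|}f^{\,\rr\reduce\s}.
\end{equation}

No $f_k$ involves $x_1$. Taking the coefficient of $x_1^{p_1}\cdots x_m^{p_m}$
in \eqref{eq:bin} and \eqref{eq:int} thus selects the terms with $|\s|=p_1$,
and gives (1) and (2).
\end{proof}

\section{Computation time}
\label{sec:time}

We use the theorem of Sch\"onhage and Strassen \cite{ss} that two $\ell$-bit
integers can be multiplied in $\Oh(\ell\log\ell\log\log\ell)$ time. In
particular, for $1\le d\le c$, two integers no larger than $c^d$ can be
multiplied in $\Oh(d(\log c)^3)$ time.

Every count of matrices that we meet is at most $c^c$. Indeed, the row sums are
fixed with total at most $c$, and at most $c$ columns can be used. Such a
matrix is determined by listing, row by row, the column that receives each
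unit.

\begin{proof}[Proof of Theorem \ref{thm:time}]
Passing from $\w$ to $\w\reduce\s$ lowers $\sum_kkw_k$ by $|\s|$ and lowers
$|\w|$ by $s_1$. So every pair $(L^{i-1}\p,\w)$ that the algorithm meets has
$\sum_kkw_k=t_i$ and $|\w|\le\min(n,c)$. Each such pair is expanded once, by
running through the $\s\in\N^b$ with $|\s|=p_i$ and discarding those outside
the range of summation. There are $\binom{j+b-1}{b-1}$ vectors in $\N^b$ with
sum $j$. Applying this to $\s$ and to $(w_1,2w_2,\dotsc,bw_b)$, we see that the
sum in (1) bounds the number of triples $(i,\w,\s)$ examined.

It remains to bound the cost of one triple. Generating and testing $\s$,
forming $\w\reduce\s$, and finding or inserting it in a binary trie (one for
each $i$) take $\Oh(b\log c)$ time. In the coefficient of a term, every upper
index is at most $|\w|$; in the $\N$-valued case this follows by iterating
$s_k\le w_k+s_{k+1}$. So the $b$ binomial coefficients are in the table, and
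their product is at most $c^{|\s|}\le c^a$. Forming the product takes
$\Oh(ab(\log c)^3)$ time. Multiplying it by a stored count, and adding the
result to the running total, take $\Oh(c(\log c)^3)$ time. This proves (1).

Part (2) follows from $\binom{j+b-1}{b-1}\le(j+b)^{b-1}$, $p_i\le a$ and
$t_i\le c$. Parts (3) and (4) follow from (2) and $a\le c\le bn$.
\end{proof}

\begin{rk}
The Gale--Ryser theorem \cite{gale,ryser} says that margins $\uu,\vv$ with
equal totals admit a binary matrix if and only if, for every $j$, the $j$
largest entries of $\uu$ sum to at most $\sum_l\min(v_l,j)$. Using it to skip
pairs with count zero preserves the bounds. Only $j<b$ needs checking, so a
test takes $\Oh(b\log c)$ time, given the vector of counts and the $b$ largest
remaining row sums. The latter can be listed for all rows in $\Oh(mb\log c)$
time.
\end{rk}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
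Let $Z$ stand for $N$ or $M$. The coefficient of the term $\s$ is the number of
sweeps with subset sizes $\s$, and step (2) picks one of these uniformly. So a
possible first row $\uu$ has probability $Z(L\p,\q-\uu)/Z(\p,\q)$. Over the $m$
rows these ratios telescope to $1/Z(\p,\q)$.

During the enumeration, discard the zero columns. For each pair, store the
partial sums of its nonzero terms in a binary trie, padded to equal length and
labeled by $\s$. This adds $\Oh(c\log c)$ time per term, which Theorem
\ref{thm:time} absorbs. For step (1), draw a uniform integer between $1$ and
the count by rejection from fair bits, and find in the trie the least partial
sum that is not smaller. This takes $\Oh(c\log c)$ expected time. For step (2),
sort the at most $c$ nonzero counters into one array per level. Each of the at
most $c$ drops moves a uniformly chosen element of one array to the next, in
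$\Oh(\log c)$ expected time. Each row therefore costs $\Oh(c\log c)$ in
expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
Represent counters $v_1,\dotsc,v_n$ by the monomial $y_{v_1}\cdots y_{v_n}$,
whose weight is their sum. Substituting $y_k+y_{k-1}$ for $y_k$ sums over all
ways to visit level $k$. Weights never increase, so the algorithm keeps exactly
those sequences of sweeps in which the $i$th sweep ends at weight $t_{i+1}$ for
every $i$. By Section \ref{sec:sweep}, these correspond one-to-one to the
matrices with margins $(\p,\q)$. Each ends at the monomial $1$, which proves
correctness.

Every monomial has degree at most $n$, so at most $\binom{n+b}{b}$ different
ones occur. During row $i$ their weights lie in $[t_{i+1},t_i]$, and the $t_i$
strictly decrease. A given monomial therefore occurs during at most two rows,
and undergoes at most $2b$ substitutions. Each of these produces at most $a+1$
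terms of weight at least $t_{i+1}$, and only those are computed. Each
coefficient of $P$ counts partial matrices with fixed row sums, so it is at
most $c^c$. With $P$ stored in a trie, each term costs $\Oh(c(\log c)^3)$.
Multiplying these estimates gives the first bound, and $a\le c\le bn$ gives the
second.
\end{proof}

\end{document}
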